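# On weak community graphs, filter-bank networks need labels × filters proportional to the number of nodes

Claude

*Autonomous unpublished manuscript*

**Significance.** Many scalable graph neural networks filter the node features once and then train a classifier on the labeled nodes. On a standard random graph model, we show that this design has a cost when the graph is too weak to reveal the communities by itself. No choice of depth, loss or classifier removes it.

**Abstract.** Shi, Pan, Hu and Dokmanić computed the label ratio at which a one-layer graph convolution network matches unsupervised detection on the contextual stochastic block model. We ask how far better filters and better training can lower this ratio. We consider all networks that access the features only through the outputs of $L$ graph filters at the labeled nodes and at the node being classified. The number of nodes tends to infinity with $L$ and the label ratio $\tau$ fixed, and the graph signal satisfies $|\lambda|<1$. On block models with diverging, sublinear average degree, every such network has accuracy $\frac12+O(\sqrt{L\tau})$. For spectral filters on the Gaussian adjacency ensemble we find the sharp threshold. Let $L\le\delta/\tau$ and $\tau\to0$, and allow training to use the whole graph. The best advantage over guessing is of order $\sqrt\tau$ or of order one, according as
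$$\frac{\mu^2}{\gamma}\int_{\text{top }\delta}\frac{\rho(dz)}{(1-|\lambda|z+\lambda^2)^2}$$
is below or above one. Here $\mu$ is the feature signal, $\gamma$ is the number of nodes per feature, and the integral is over the upper tail of mass $\delta$ of the semicircle law $\rho$. At $\delta=1$ this is the unsupervised threshold $\lambda^2+\mu^2/\gamma=1$.

---

A simple graph convolution network (GCN) classifies nodes by the sign of $P(A)Xw$. Here $A$ is the adjacency matrix, $X$ holds the node features, $P$ is a polynomial, and $w$ is fitted on the labeled nodes. Shi, Pan, Hu and Dokmanić [1] derived learning curves for shallow ridge-trained networks of this form on the contextual stochastic block model (CSBM). They found that a small fraction of labels lets a one-layer GCN beat guessing where no unsupervised method can. They also mapped the label ratio at which it catches up with unsupervised belief propagation (their Fig. 8).

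One may hope that a deep enough filter would bring this ratio to zero. Above the unsupervised threshold, labels are needed in principle only to name the two communities.

We show that this hope fails whenever the graph alone is below its detection threshold, however strong the features are. The relevant resource is the product of the number of labels and the number of filters. Our lower bounds are information-theoretic, so they cover every loss, regularizer and nonlinear classifier. For spectral filters on the Gaussian ensemble we match them with a construction. The proofs use neither the replica trick nor the Gaussian equivalence conjecture of [1].

### Outline

Section 1 explains the obstruction. Section 2 defines the model and states the two theorems, and Section 3 draws their consequences. Section 4 discusses related work. Section 5 reduces both lower bounds to an estimate on two replicas, and Section 6 concludes. The appendices complete the proofs.

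## 1. Motivation: what does training see?

In transductive learning the features of all $N$ nodes are available. The training loss of a simple GCN, however, involves only the $M$ labeled rows of $P(A)X$. With $L$ filters it involves $LM$ linear combinations of the rows of $X$.

These combinations depend on the graph, so they can be much more informative than $LM$ raw rows. On a strong graph a single combination, taken along the outlier eigenvector, already correlates with the difference of the class means. A weak graph has no outlier, but the labels are still spread unevenly over its spectrum. They lean toward the top under homophily and toward the bottom under heterophily. We determine how much this lean is worth.

## 2. A precise analysis of filter-bank networks on the CSBM

### Contextual stochastic block model

The labels $y_1,\dots,y_N$ are independent uniform signs, as in [2], and $v=y/\sqrt N$. The features are
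$$X=\sqrt\mu\,vu^\top+\Xi\in\mathbb R^{N\times F},$$
where $u$ and $\Xi$ have independent $\mathcal N(0,1/F)$ entries and $N/F\to\gamma\in(0,\infty)$. Given $y$, the graph is independent of $X$ and comes from one of the two symmetric ensembles of [1].

- **Binary.** Each pair $i<j$ is an edge independently with probability $(d+\lambda\sqrt d\,y_iy_j)/N$, where $d\to\infty$ and $d/N\to0$ at any rates.
- **Gaussian.** $A=\lambda vv^\top+W$, where $W$ is drawn from the Gaussian orthogonal ensemble (GOE) with off-diagonal variance $1/N$.

The training set $T$ is an independent uniform set of $M=\lfloor\tau N\rfloor$ nodes, with $0<\tau<1$. We write $\mathrm{ACC}_N$ for the expected fraction of correctly classified test nodes, $\Phi$ for the standard normal distribution function, and
$$\kappa=\mu^2/\gamma,\qquad \Delta=1-\lambda^2 .$$

### Filter-bank networks

An **$L$-filter network** consists of filters and a prediction rule.

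- The filters are $N\times N$ matrices $P_1,\dots,P_L$, which may be any measurable functions of $(A,T,y_T)$. The embedding $\tilde x_j$ of node $j$ consists of the $j$th rows of $P_1X,\dots,P_LX$.
- The prediction at a test node $i$ is any measurable, possibly randomized, function of
$$i,\quad A,\quad T,\quad y_T,\quad(\tilde x_j)_{j\in T},\quad\tilde x_i .$$

The network is **spectral** if $P_\ell=f_\ell(A)$ for deterministic Borel functions $f_\ell$. Filters and rules may depend on $N$ and on all model parameters. In particular, depth is unrestricted.

The GCN of [1] is a spectral network with $L=1$, whatever its polynomial, self-loop, loss and regularizer. Training the coefficients of a degree-$K$ polynomial gives $L=K+1$. The general class also contains SGC [3], SIGN [4] and FSGNN [5], with any normalization or rewiring computed from the graph and the training labels. Validation nodes count as part of $T$. The class does not contain general networks that apply nonlinearities before aggregation, or pretraining on all the features.

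### A lower bound for every filter bank

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix $|\lambda|<1$, $\mu\ge0$, $\gamma$, $\tau$ and $L$. In either ensemble, every sequence of $L$-filter networks satisfies*
$$\limsup_{N\to\infty}\mathrm{ACC}_N\le\frac12+C\sqrt{\frac{\tau}{\Delta^2}+\frac{\kappa L\tau}{\Delta^4}} .$$

### The sharp threshold

Let $\rho$ be the semicircle law on $[-2,2]$. Define $z_\delta\in[-2,2]$ by $\rho([z_\delta,2])=\min(\delta,1)$, and set
$$\omega_s(z)=\frac1{1-sz+s^2},\qquad J(\delta)=\int_{z_\delta}^2\omega_{|\lambda|}^2\,d\rho .$$

**Theorem 2.** *Consider the Gaussian ensemble with $|\lambda|<1$ and $\mu>0$, and fix $\delta>0$. There are constants $c,C,\tau_0>0$, depending only on $\lambda,\mu,\gamma,\delta$, such that the following hold for each fixed $\tau<\tau_0$.*

*(a) If $\kappa J(\delta)<1$, every sequence of spectral networks with $L\le\delta/\tau$ satisfies*
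$$\limsup_{N\to\infty}\mathrm{ACC}_N\le\tfrac12+C\sqrt\tau .$$
*A network with one filter attains $\frac12+c\sqrt\tau$.*

*(b) If $\kappa J(\delta)>1$, there is a network with $\lfloor\delta/\tau\rfloor$ polynomial filters, not depending on $N$, such that*
$$\liminf_{N\to\infty}\mathrm{ACC}_N\ge\tfrac12+c .$$
*Its prediction is $\operatorname{sign}(P(A)Xw)$, where $P$ is the sum of the filters.*

The trained model in (b) is a simple GCN. Its weights come from a singular value decomposition that uses the graph and the embeddings of the labeled nodes. We make no such claim for ridge regression.

## 3. Phenomenology of the threshold

### Depth cannot replace labels

The threshold for unsupervised recovery is $\lambda^2+\kappa=1$ [2, 6]. In the region $|\lambda|<1<\lambda^2+\kappa$, the data therefore determine the communities better than chance without any labels. By Theorem 1, a filter-bank network reaches accuracy $\frac12+a$ only if
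$$\tau\ge\frac{a^2\Delta^4}{C^2(\Delta^2+\kappa L)} .$$
In this region the matching label ratio studied in [1] has a positive lower bound that holds for all depths and training procedures at once.

The order $1/L$ cannot be improved. If $LM\ge N$, the filters can copy all of $X$ into the labeled rows, and the prediction rule can then run any algorithm.

### The critical budget

We have $J(1)=1/\Delta$ by Eq. (5) below. The equation $\kappa J(\delta_*)=1$ thus has a solution $\delta_*\in(0,1)$ exactly when $\lambda^2+\kappa>1$. Since $\delta/\Delta\le J(\delta)\le\delta/(1-|\lambda|)^4$ on $[0,1]$,
$$\frac{(1-|\lambda|)^4}{\kappa}\le\delta_*\le\frac{1-\lambda^2}{\kappa}.$$
For example, $\lambda=\pm\frac12$ and $\mu=\gamma=1$ give $\delta_*\approx0.33$.

Now $1/\omega_{|\lambda|}(z)=(1-|\lambda|)^2+|\lambda|(2-z)$ and $2-z_\delta=O(\delta^{2/3})$. It follows that
$$\delta_*\sim\frac{\gamma(1-|\lambda|)^4}{\mu^2}\qquad\text{as }\frac{1-|\lambda|}{\kappa}\to0 .$$
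Homophily and heterophily lower the budget equally, through a fourth power. In this limit $\delta_*$ agrees, up to an absolute constant, with the scale $\Delta^4/\kappa$ in Theorem 1.

### Strong graphs

Both lower bounds fail for $|\lambda|>1$. In the Gaussian ensemble, take $P(A)=(A/(\lambda+1/\lambda))^K$ and any fixed positive ridge penalty. As $N\to\infty$ and then $K\to\infty$, the accuracy tends to $\Phi(\sqrt{\lambda^2-1})$ for every $\tau$. This is ordinary spectral clustering (Appendix C).

## 4. Discussion

### Related work on GCNs

Duranthon and Zdeborová studied optimal inference in the semi-supervised CSBM [7]. They extended the replica analysis of [1] to convex losses [8] and to deep linear networks [9]. They observe that even the deep network falls short when the features are the main source of information. Theorem 1 proves a shortfall of this kind at small label ratios, for every filter and training rule.

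Chen, Chen and Bruna [10] separate graph-augmented multilayer perceptrons from message-passing networks by expressive power. Our obstruction is statistical, and it remains when the classifier can compute any function of the graph. The rewiring method of Linkerhägner, Shi and Dokmanić [11] uses the features of all nodes, which places it outside our class. Theorem 1 shows that rewiring from the graph and training labels alone cannot remove the obstruction.

### Related work on spiked matrices

The closest threshold formula is that of Zhang and Mondelli [12] for matrix denoising with correlated noise. It also involves the mean square of a covariance spectrum, and the reweighting in our construction is essentially their preprocessing. Their impossibility result assumes Gaussian signals and covariances independent of the signal. Yang, Liu, Dobriban and Woodruff [13] analyze principal components after a sketch that is independent of the signal. In our setting the sketch is chosen after seeing a graph correlated with the signal, and the conditional law of the signal is an Ising spin glass.

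The conditional second moment method is standard [14, 15]. Our use of many replicas with equal overlaps, and of slices of the sphere, is in the spirit of Subag [16].

## 5. Lower bounds via two replicas

Each test node uses its own embedding, so the test nodes together may see all of $X$. We therefore measure accuracy on a small random batch.

Fix $\beta>0$ with $t=\tau+\beta<1$, and let $B$ be a uniform set of $\beta N$ test nodes. We ignore rounding, which affects only $o(N)$ terms. The expected accuracy on $B$ equals $\mathrm{ACC}_N$. Put $S=T\cup B$, let $U$ be its complement, and let $n=|U|=(1-t)N$. We condition on $T$, $B$ and the network's internal randomness. All estimates hold along any sequence of their values.

Let $\Pi$ be the orthogonal projection onto the span of the rows of $P_1,\dots,P_L$ indexed by $S$. It is a function of $(A,y_T)$ and has rank at most $LtN$. All predictions on $B$ are functions of $(A,y_T,\Pi X)$.

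Let $\mathbb P$ be the law of the model and $\mathbb Q$ its law when $\lambda=\mu=0$, with the network unchanged. Let $\Lambda(A,y)$ be the likelihood ratio of $A$ given $y$. Given $(A,y_S)$, let $\pi$ be the measure with weight $2^{-n}\Lambda(A,y)$ on each sign vector $y$ extending $y_S$. This is the unnormalized posterior given the graph and $y_S$. For $\varphi\ge0$,
$$\mathbb E_{\mathbb P}\,\varphi(A,y)=\mathbb E_{\mathbb Q}\int\varphi(A,y)\,\pi(dy).\tag{1}$$

**Lemma 1.** *Let $\kappa'=(1+\varepsilon)\kappa$ with $\varepsilon>0$. Let $\mathcal G$ be a set of pairs $(A,y)$ with $\mathbb P(\mathcal G)\to1$. If*
$$\mathbb E_{\mathbb Q}\iint\mathbf 1_{\mathcal G}(A,y)\exp\Big(\frac{\kappa'(y^\top\Pi y')^2}{2N}\Big)\pi(dy)\,\pi(dy')\le e^{\eta N+o(N)},\tag{2}$$
*then $\limsup\mathrm{ACC}_N\le\frac12+\sqrt{\eta/(2\beta)}$.*

*Proof.* Restrict $\mathbb P$ to $\mathcal G\cap\{|u|^2\le1+\varepsilon/2\}$, which removes mass $o(1)$. The restricted law of $(y_S,A,\Pi X)$ has $\mathbb Q$-density
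$$\Omega=\int\mathbf 1_{\mathcal G}\,\mathbb E_u\Big[\mathbf 1_{|u|^2\le1+\varepsilon/2}\,e^{F\sqrt\mu\,v^\top\Pi Xu-F\mu|\Pi v|^2|u|^2/2}\Big]\pi(dy).$$
Write $\Omega^2$ as an integral over $(y,u)$ and $(y',u')$. Integrating over $\Pi X$ gives $\exp(F\mu\,(v^\top\Pi v')\langle u,u'\rangle)$. Dropping the primed indicators and integrating over $u'$ gives $\exp(F\mu^2|u|^2(v^\top\Pi v')^2/2)$. Hence $\mathbb E_{\mathbb Q}\Omega^2$ is at most the left side of (2) for large $N$.

Under $\mathbb Q$, the predictions are independent of $y_B$. By Hoeffding's inequality, the accuracy on $B$ exceeds $\frac12+a$ with $\mathbb Q$-probability at most $e^{-2a^2\beta N}$. By Cauchy–Schwarz, the $\mathbb P$-probability of this event tends to zero if $2a^2\beta>\eta$. ∎

To obtain the rate $\sqrt\tau$ we need $\eta$ of order $\tau^2$, so we must track all terms of order $\tau$. For Theorem 1 we show that $\pi$ has Gaussian tails in all directions at once. For Theorem 2 we integrate the second replica over each slice of fixed overlap with the first, and show that no slice gives a worse threshold than the equator.

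## 6. Conclusion

On a weak community graph, a filter-bank network is limited by the number of filtered feature vectors that enter its training. For spectral filters on the Gaussian ensemble, the critical number is $\delta_*N$ in the limit of small label ratios. We have not determined the sharp constant for binary graphs or for non-spectral filters, where Theorem 1 gives the order in $L\tau$. The boundary cases $|\lambda|=1$ and $\kappa J(\delta)=1$, and the optimal accuracy above $\delta_*$, also remain open.

## Appendix A. Arbitrary filters: proof of Theorem 1

In the appendices, "with high probability" means with $\mathbb P$-probability tending to one.

### A.1 Moments of the likelihood ratio

For sign vectors $y^1,\dots,y^k$, let $q_{ab}=\langle y^a,y^b\rangle/N$. For fixed $k$, uniformly in these vectors,
$$\mathbb E_{\mathbb Q}\prod_{a=1}^k\Lambda(A,y^a)\le\exp\Big(\frac{\lambda^2N}2\sum_{a<b}q_{ab}^2+o(N)\Big).\tag{3}$$
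In the Gaussian ensemble $\Lambda=\exp(\lambda y^\top Ay/2-\lambda^2N/4)$, and (3) is an identity with no error term.

In the binary ensemble,
$$\Lambda=\prod_{i<j}\Big(1+\frac{\lambda}{\sqrt d}\,y_iy_j\xi_{ij}\Big),\qquad\xi_{ij}=\frac{A_{ij}-d/N}{1-d/N}.$$
Under $\mathbb Q$ and for large $N$, the $\xi_{ij}$ are independent, centered and bounded by one, with variance $d/(N-d)$. The pair $ij$ therefore contributes a factor at most
$$1+\frac{\lambda^2}{N-d}\Big(\sum_{a<b}y^a_iy^a_jy^b_iy^b_j+\frac{2^k}{\sqrt d}\Big).$$
Using $1+z\le e^z$ and multiplying over pairs gives (3).

Let $Z$ be the total mass of $\pi$, so that $\mathbb E_{\mathbb Q}Z=1$. Two uniform extensions of $y_S$ have inner product $tN$ plus a sum of $n$ independent signs. Linearize the square in (3) with a standard normal variable $g$, and use $\cosh z\le e^{z^2/2}$. This gives
$$\mathbb E_{\mathbb Q}Z^2\le e^{o(N)}\,\mathbb E\,e^{\lambda t\sqrt Ng+\lambda^2g^2/2}\le e^{t^2N/(2\Delta)+o(N)}.\tag{4}$$
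By (1) and Cauchy–Schwarz, an event determined by $(A,y_S)$ has vanishing $\mathbb P$-probability if its $\mathbb Q$-probability is at most $e^{-cN}$ with $c>t^2/(2\Delta)$.

### A.2 Gaussian tails in all directions

**Lemma 2.** *Let $t\le\Delta^2/100$ and $s_0=32t/\Delta$. There is $C_0=C_0(t,\Delta)$ such that, with high probability, for all unit vectors $e$ and all $s\ge s_0$,*
$$\pi\big(\langle e,v\rangle\ge\sqrt s\big)\le C_0\exp(-\Delta^2sN/1000).$$

*Proof.* Cover $[-1,1]$ by finitely many disjoint bins $[R,R+t/2)$. For each bin with $R\ge s_0/2$, put
$$k=k(R)=\max\{2,\lfloor\Delta/(10R)\rfloor\}.$$
Then $t\le\Delta R/16$ and $(k-1)R\ge\Delta/30$. Let $Z_R$ be the $\pi^{\otimes k}$-mass of the $k$-tuples whose pairwise overlaps all lie in this bin.

*Step 1: each $Z_R$ is small.* For independent signs $\sigma_a$, let $m_k(\theta)=\mathbb E\exp(\theta\sum_{a<b}\sigma_a\sigma_b)$. Averaging over $\sigma_k$ gives
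$$m_k(\theta)\le e^{(k-1)\theta^2/2}\,m_{k-1}(\theta+\theta^2).$$
If $k>2$, then $kR\le\Delta/10$, and the first $k$ iterates of $\theta\mapsto\theta+\theta^2$ from $R$ are at most $R/(1-kR)$. Since $(1-\Delta/10)^{-2}\le1+\Delta/4$,
$$\log m_k(R)\le\binom k2\frac{R^2}2\Big(1+\frac\Delta4\Big).$$
This also holds for $k=2$, because $m_2=\cosh$.

Apply (3), and Chernoff's bound with parameter $R$ to the coordinates in $U$. We get
$$\frac1N\log\mathbb E_{\mathbb Q}Z_R\le-\binom k2\Big[R(R-t)-\frac{R^2}2\Big(1+\frac\Delta4\Big)-\frac{\lambda^2}2\Big(R+\frac t2\Big)^2\Big]+o(1).$$
The bracket is at least $\Delta R^2/4$. The right side is therefore at most $-kR\Delta^2/240+o(1)$. By Markov's inequality, the bound
$$Z_R\le\exp(-kR\Delta^2N/480)$$
fails with $\mathbb Q$-probability at most $\exp(-\Delta^3N/14400+o(N))$. Since $t^2/(2\Delta)\le\Delta^3/20000$, it holds for all these bins with high probability. Assume from now on that it does.

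*Step 2: a heavy half-space makes some $Z_R$ large.* Fix an integer $k_0\ge4/s_0$ that is at least every $k(R)$. By Ramsey's theorem there is $m$, independent of $N$, such that any $m$ unit vectors include $k_0$ whose pairwise overlaps lie in one bin.

Suppose $p=\pi(\langle e,v\rangle\ge\sqrt s)>0$. Draw $m$ independent samples from $\pi$ restricted to this half-space and normalized. For $k_0$ of them with common bin $[R,R+t/2)$,
$$k_0^2s\le\Big|\sum_av^a\Big|^2\le k_0+k_0(k_0-1)(R+t/2).$$
Hence $R\ge s-1/k_0-t/2\ge s/2$.

Take a union bound over bins and subsets of the samples. For some $R\ge s/2$, the first $k(R)$ samples have all overlaps in bin $R$ with probability at least $c_0$, where $1/c_0$ is $2^m$ times the number of bins. Thus $c_0p^{k(R)}\le Z_R$, and so $p\le c_0^{-1}\exp(-\Delta^2sN/960)$. ∎

### A.3 The two-replica estimate

Take $\beta=\tau$ and $\kappa'=2\kappa$, and put $r=10^4Lt/\Delta^2$. We may assume that $t\le\Delta^2/100$ and $\kappa r\le\Delta^2/2000$. Otherwise the bound in Theorem 1 exceeds one when $C$ is a large absolute constant.

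The unit sphere of the range of $\Pi$ has a $\frac12$-net of at most $5^{LtN}$ points. If $|\Pi v|^2>r$, some net point $e$ has $\langle e,v\rangle\ge\sqrt{r/4}$. On the event of Lemma 2,
$$\pi(|\Pi v|^2>r)\le C_0\,5^{LtN}\exp(-2.5LtN)\to0 .$$
Let $\mathcal G$ be the event of Lemma 2 intersected with $\{|\Pi v|^2\le r\}$. By (1), $\mathbb P(\mathcal G)\to1$.

On $\mathcal G$ we have $(v^\top\Pi v')^2\le r\langle e,v'\rangle^2$, where $e$ is a unit vector along $\Pi v$. Split the integral over $y'$ at $\langle e,v'\rangle^2=s_0$. Integrate the upper part by parts, using Lemma 2 for $\pm e$ and $\kappa r\le\Delta^2/2000$. This gives
$$\int\exp\big(\kappa N(v^\top\Pi v')^2\big)\,\pi(dy')\le Z\exp(\kappa rs_0N)+4C_0 .$$
By (4), the estimate (2) holds with $\eta=t^2/(2\Delta)+\kappa rs_0$. Since $t=2\tau$,
$$\frac\eta{2\beta}=\frac\tau\Delta+64\cdot10^4\,\frac{\kappa L\tau}{\Delta^3}.$$
Lemma 1 completes the proof. ∎

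## Appendix B. Spectral filters: proof of Theorem 2(a)

For the attainability claim, take $P_1=I$ and $w=X_T^\top y_T$. For a test node $i$, the variable $y_i(Xw)_i$ converges in law to $\mathcal N(\mu\tau,\gamma\tau(1+\mu\tau))$. The accuracy tends to $\Phi\big(\sqrt{\kappa\tau/(1+\mu\tau)}\big)$, which is at least $\frac12+c\sqrt\tau$.

We turn to the upper bound on accuracy. Replacing $A$ by $-A$ if needed, we assume $\lambda\ge0$ here and in Appendix C.

### B.1 Tools

We use the following facts about a GOE matrix plus $s\,ee^\top$, with $|e|=1$ and $0\le s<1$ [17, 18]. In probability, its norm tends to $2$, its empirical spectral law tends to $\rho$, and its spectral measure at $e$ tends to $\omega_s\rho$.

We have $\omega_s(z)=\sum_ks^kU_k(z/2)$, where the Chebyshev polynomials $U_k(z/2)$ are orthonormal for $\rho$. Also $\log\omega_s(2\cos\theta)=2\sum_{k\ge1}s^k\cos(k\theta)/k$. Therefore
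$$\int\omega_s\omega_{s'}\,d\rho=\frac1{1-ss'},\qquad\int z\,\omega_s\,d\rho=s,\qquad\int\log\omega_s\,d\rho=-\frac{s^2}2 .\tag{5}$$

**Lemma 3.** *Let $\xi$ be uniform on the sphere of radius $\sqrt n$ in a space of dimension $n$ or $n-1$. Let $G$ be positive definite with $\|G\|,\|G^{-1}\|=O(1)$, and let $|c|=O(\sqrt n)$. For every Borel set $E$,*
$$\mathbb E\big[\mathbf 1_E(\xi)\,e^{c^\top\xi-\xi^\top G\xi/2}\big]\le n^{O(1)}\,\frac{e^{-n/2+c^\top G^{-1}c/2}}{\sqrt{\det G}}\,\Pr\big(\operatorname{dist}(\xi_G,E)\le1/n\big),$$
*where $\xi_G\sim\mathcal N(G^{-1}c,G^{-1})$.*

*Proof.* Thicken the sphere to the shell with radii $\sqrt n$ and $\sqrt n+1/n$. The shell has volume $(2\pi e)^{n/2}n^{O(1)}$, and the exponent changes by $O(1)$ along each radial segment. Now complete the square. ∎

### B.2 The typical event

Choose $\varepsilon>0$ so that $\kappa'=(1+\varepsilon)\kappa$ and $\delta'=(1+\varepsilon)\delta$ satisfy $\kappa'J(\delta')<1$. Fix numbers
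$$J(\delta')<j_0<j<1/\kappa'.$$
Take $\beta=\varepsilon\tau$, so that $\operatorname{rank}\Pi\le\delta'N$. Below, $t$ is sufficiently small, and the constants $c,C$ do not depend on $t$ or $N$.

Write $y=(y_S,x)$ and define
$$\bar\lambda=\lambda\sqrt{1-t},\qquad H=\frac{A_{UU}}{\sqrt{1-t}},\qquad b=\lambda A_{US}\,y_S .$$
Then
$$\log\Lambda(A,y)=\Gamma+\frac{\bar\lambda}2x^\top Hx-\frac{\bar\lambda^2n}4+b^\top x,\qquad\Gamma=\frac\lambda2y_S^\top A_{SS}y_S-\frac{\lambda^2N-\bar\lambda^2n}4.\tag{6}$$
Under $\mathbb P$, the matrix $H$ is a GOE matrix of size $n$ with a spike of strength $\bar\lambda$ along $x$. Also $b=\lambda^2t\,x+\lambda\sqrt t\,g$, where $g$ is standard normal and independent of $(H,x)$.

For $0\le s\le\bar\lambda$, put
$$\Sigma_s=\omega_s(H),\qquad D_s=1-\bar\lambda s,\qquad\Sigma=\Sigma_{\bar\lambda},\qquad\bar\Delta=1-\bar\lambda^2\le D_s .$$
Vectors and matrices indexed by $U$ or $S$ are padded with zeros when needed. Let $\mathcal G$ be the event that the following hold for all $s\in[0,\bar\lambda]$. Each $o(\cdot)$ stands for a deterministic bound that decays sufficiently slowly.

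1. $\|H\|\le2+o(1)$, and the spectral law of $H$ is within Lévy distance $o(1)$ of $\rho$.
2. $\Gamma\le-\lambda^2tN/2+Ct^2N$ and $b^\top\Sigma_sb\le\lambda^2tN+Ct^2N$.
3. $|n/(x^\top\Sigma_sx)-D_s|\le o(1)\,s$ and $|x^\top\Sigma_sb|\le CtN$.
4. $(D_s/\bar\Delta)\,y^\top\Pi\Sigma_s\Pi y\le jN$ and $|y^\top\Pi\Sigma_sb|+|y^\top\Pi y_S|\le CtN$.

Condition 1 bounds $\|\Sigma_s\|$ and $\|\Sigma_s^{-1}\|$ by $C$. By (5), it also gives $\log\det\Sigma_s=-ns^2/2+o(N)$.

**Lemma 4.** $\mathbb P(\mathcal G)\to1$.

*Proof.* Conditions 1–3 follow from B.1, the formula for $b$, and the limit $\Gamma/N\to-\lambda^2t/2+3\lambda^2t^2/4$. Uniformity in $s$ follows from Lipschitz continuity. For the factor $s$ in condition 3, note that $x^\top\Sigma_sx/n$ and $1/D_s$ both equal one at $s=0$, and the derivative of the first converges uniformly to that of the second.

For condition 4, we first show that condition 1 implies, for large $N$,
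$$(D_s/\bar\Delta)\operatorname{tr}(\Sigma\Pi\Sigma_s\Pi)\le j_0N .\tag{7}$$
Let $I$ be the upper tail of $\rho$ of mass $\min\{1,\delta'/(1-t)\}$. Both $\omega_s$ and $\omega_{\bar\lambda}$ are nondecreasing. Von Neumann's trace inequality and interlacing therefore give
$$\operatorname{tr}(\Sigma\Pi\Sigma_s\Pi)\le n\int_I\omega_{\bar\lambda}\omega_s\,d\rho+o(N).$$
By (5), $D_s\,\omega_{\bar\lambda}\omega_s\rho$ and $\bar\Delta\,\omega_{\bar\lambda}^2\rho$ are probability measures. The ratio $\omega_{\bar\lambda}/\omega_s$ is nondecreasing, since its derivative has the sign of $(\bar\lambda-s)(1-\bar\lambda s)$. So the second measure gives $I$ at least as much mass as the first:
$$D_s\int_I\omega_{\bar\lambda}\omega_s\,d\rho\le\bar\Delta\int_I\omega_{\bar\lambda}^2\,d\rho .$$
The last integral tends to $J(\delta')$ as $t\to0$. This proves (7).

Next, use (1) to express the probability that conditions 1 and 2 hold and condition 4 fails. Let $O$ be an orthogonal matrix that fixes the coordinates in $S$. Because the filters are spectral,
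$$\Pi(OAO^\top)=O\,\Pi(A)\,O^\top.\tag{8}$$
The $\mathbb Q$-law of $A$ and conditions 1 and 2 are invariant under this conjugation. We may therefore replace the uniform law of $x$ on the cube by the uniform law on the sphere of radius $\sqrt n$.

Fix $A$ satisfying conditions 1 and 2. On the sphere, $\bar\lambda x^\top Hx=n(1+\bar\lambda^2)-x^\top\Sigma^{-1}x$. Apply Lemma 3 with $G=\Sigma^{-1}$ and $c=b$. By (6), the total prefactor is
$$\exp\big(\Gamma+b^\top\Sigma b/2+o(N)\big)\le\exp\big(Ct^2N+o(N)\big).\tag{9}$$
It multiplies a probability under the law $y=m+\Sigma^{1/2}g$, where $g$ is standard normal and $m=(y_S,\Sigma b)$ has $|m|^2\le CtN$. For each fixed $s$ we have two estimates under this law.

- The norm $|\Sigma_s^{1/2}\Pi y|$ is $C$-Lipschitz in $g$. Its mean is at most $\operatorname{tr}(\Sigma\Pi\Sigma_s\Pi)^{1/2}+C\sqrt{tN}$. By (7) and Gaussian concentration, the first part of condition 4 holds with $(j_0+j)/2$ in place of $j$, except with probability $e^{-cN}$.
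- The variables $y^\top\Pi\Sigma_sb$ and $y^\top\Pi y_S$ are normal, with means and variances $O(tN)$. Each is within $tN$ of its mean, except with probability $2e^{-ctN}$.

Moving $s$ by $1/N$ or $x$ by $1/n$ changes the quantities in condition 4 by $O(1)$. A union bound over a grid of $s$ thus bounds the probability in Lemma 3 by $CNe^{-ctN}$. For small $t$, its product with (9) tends to zero. ∎

### B.3 Integration over a slice

For $q\in[-1,1]$, put $p=1-q^2$ and $s=\bar\lambda p$. Let $x'=qx+\sqrt p\,\xi$, where $\xi$ is uniform on the sphere of radius $\sqrt n$ in $x^\perp$.

**Lemma 5.** *On $\mathcal G$, uniformly in $q$ and in $|h|\le C\sqrt N$,*
$$-\frac{nq^2}2+\log\mathbb E_\xi\,e^{\bar\lambda x'^\top Hx'/2-\bar\lambda^2n/4+h^\top x'}\le\frac12\Big[h^\top\Sigma_sh+\Big(\frac{D_s}{\bar\Delta}-1\Big)\frac{D_s(x^\top\Sigma_sh)^2}n\Big]+o(N).$$

*Proof.* By continuity we may assume $p>0$. Since $|x'|^2=n$,
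$$\frac{\bar\lambda}2x'^\top Hx'=\frac{n(1+s^2)}{2p}-\frac{x'^\top\Sigma_s^{-1}x'}{2p}.$$
As a function of $\xi\in x^\perp$, the expression $h^\top x'-x'^\top\Sigma_s^{-1}x'/(2p)$ is a constant plus $c^\top\xi-\xi^\top G\xi/2$. Here $G$ is the compression of $\Sigma_s^{-1}$ to $x^\perp$, and $c$ is the projection of $\sqrt p\,(h+\bar\lambda qHx)$ onto $x^\perp$. Lemma 3 thus applies uniformly in $q$. By interlacing, $\log\det G=ns^2/2+o(N)$.

The constant plus $c^\top G^{-1}c/2$ is the maximum of the expression over the hyperplane $x^\top x'=qn$. With $\alpha=x^\top\Sigma_sh$, this maximum is
$$\frac p2h^\top\Sigma_sh-\frac{(qn-p\alpha)^2}{2p\,x^\top\Sigma_sx}=\frac p2h^\top\Sigma_sh-\frac{D_s(qn-p\alpha)^2}{2pn}+o(N).$$
The error is uniform in $p$, by condition 3 and $s\le p$.

The terms that do not involve $h$, divided by $n$, add up to
$$\frac{1+s^2}{2p}-\frac{\bar\lambda^2}4-\frac12-\frac{s^2}4-\frac{D_sq^2}{2p}=\frac{\bar\lambda^2(1-p^2)}4\le\frac{\bar\lambda^2q^2}2 .$$
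The left side in the lemma is therefore at most
$$-\frac{n\bar\Delta q^2}2+qD_s\alpha+\frac p2\Big(h^\top\Sigma_sh-\frac{D_s\alpha^2}n\Big)+o(N).$$
The first two terms sum to at most $D_s^2\alpha^2/(2n\bar\Delta)$. By Cauchy–Schwarz and condition 3, the quantity in parentheses is at least $-o(N)$. We may thus replace its coefficient $p/2$ by $1/2$. ∎

### B.4 The two-replica estimate

By (1), the left side of (2) equals
$$\mathbb E_{\mathbb P}\Big[\mathbf 1_{\mathcal G}\,2^{-n}\sum_{x'}\Lambda(A,y')\,e^{\kappa'(y^\top\Pi y')^2/(2N)}\Big],\qquad y'=(y_S,x').$$
Given $y$, the law of $A$ and the event $\mathcal G$ are invariant under rotations that fix $x$ and the coordinates in $S$. By (8), each $x'$ with $x^\top x'=qn$ may be replaced by the random vector of B.3. There are $n+1$ values of $q$, and each is taken on a fraction at most $e^{-nq^2/2}$ of the cube.

For $|z|\le N$,
$$e^{\kappa'z^2/(2N)}\le C\sum_\theta e^{\theta z-N\theta^2/(2\kappa')},$$
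where $\theta$ runs over a grid of mesh $1/N$ in $[-\kappa',\kappa']$. There are polynomially many pairs $(q,\theta)$, so it suffices to bound the contribution of each.

Put $\varphi=(\Pi y)_U$ and $h=b+\theta\varphi$. By (6), the logarithm of this contribution is at most
$$\Gamma+\theta\,y^\top\Pi y_S-\frac{N\theta^2}{2\kappa'}$$
plus the right side of Lemma 5. Conditions 2–4 and Cauchy–Schwarz give
$$h^\top\Sigma_sh\le\lambda^2tN+\theta^2\varphi^\top\Sigma_s\varphi+C(t^2+t|\theta|)N,$$
$$\frac{D_s(x^\top\Sigma_sh)^2}n\le\theta^2\varphi^\top\Sigma_s\varphi+C(t^2+t|\theta|)N+o(N).$$
The resulting term $\lambda^2tN/2$ cancels against $\Gamma$. By condition 4, $(D_s/\bar\Delta)\varphi^\top\Sigma_s\varphi\le jN$. The total is thus at most
$$N\Big[-\frac{\theta^2}2\Big(\frac1{\kappa'}-j\Big)+C(t^2+t|\theta|)\Big]+o(N)\le C't^2N+o(N).$$
So (2) holds with $\eta=C't^2$. Since $t=(1+\varepsilon)\tau$ and $\beta=\varepsilon\tau$, Lemma 1 gives Theorem 2(a). ∎

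## Appendix C. The construction: proof of Theorem 2(b)

We use a standard fact about sample covariance matrices [19–21]. Let $C_N$ be deterministic positive semidefinite $N\times N$ matrices with $\|C_N\|\le c_1$ and limiting spectral law $\nu$. Let $\Xi'$ be $N\times(F-1)$ with independent $\mathcal N(0,1/F)$ entries. Put
$$K=C_N^{1/2}\Xi'\Xi'^\top C_N^{1/2},\qquad\psi(\zeta)=\zeta\Big(1+\gamma\int\frac z{\zeta-z}\,\nu(dz)\Big).$$
If $\zeta>c_1$ and $\psi'(\zeta)>0$, then almost surely $\limsup\|K\|<\psi(\zeta)$. Moreover, for deterministic vectors $a,a'$ of bounded norm,
$$a^\top\Big[(\psi(\zeta)-K)^{-1}-\frac\zeta{\psi(\zeta)}(\zeta-C_N)^{-1}\Big]a'\to0 .\tag{10}$$

### C.1 A filter that creates an outlier

Choose $\delta_1<\min(\delta,1)$ with $\kappa J(\delta_1)>1$. Approximate a multiple of $\omega_\lambda\mathbf 1_{[z_{\delta_1},2]}$ in $L^2(\rho)$ by a bounded continuous $g\ge0$ that vanishes on $(-\infty,z_{\delta_1}]$. We can arrange that
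$$\mu\int g\,\omega_\lambda\,d\rho=1,\qquad\gamma\int g^2\,d\rho<1,$$
because under the first condition the second quantity can be made arbitrarily close to $1/(\kappa J(\delta_1))$. Put
$$f=\sqrt{g/(1+g)},\qquad Y=f(A)X .$$
Then $\sup f<1$ and $f^2/(1-f^2)=g$.

Rotate the feature coordinates so that $u$ lies along the first axis. Then $YY^\top=K+kk^\top$, where $C_N=f(A)^2$ and
$$k=f(A)(\sqrt\mu\,|u|\,v+\xi).$$
Here $\xi\sim\mathcal N(0,I_N/F)$ is independent of $\Xi'$. We have $\psi'(1)=1-\gamma\int g^2d\rho>0$. For $\zeta$ near $1$, apply (10) conditionally on $(A,y,u,\xi)$. In probability,
$$k^\top(\psi(\zeta)-K)^{-1}k\to1+\frac\zeta{\psi(\zeta)}\Big(\mu\int\frac{f^2\,\omega_\lambda}{\zeta-f^2}\,d\rho-1\Big).$$
The limit exceeds one for $\zeta<1$ and is less than one for $\zeta>1$. The top eigenvalue $\theta_N$ of $YY^\top$ solves $k^\top(\theta_N-K)^{-1}k=1$, so it tends to $\psi(1)$. All other eigenvalues are at most $\|K\|$, which stays below $\psi(1)$ by a constant.

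The top eigenvector is parallel to $(\theta_N-K)^{-1}k$. This vector has bounded norm, and by (10) its inner product with $v$ tends to
$$\frac{\sqrt\mu}{\psi(1)}\int\frac{f\,\omega_\lambda}{1-f^2}\,d\rho>0 .$$
Thus the unit top eigenvector $e$, suitably signed, has $a_N=\langle e,v\rangle\ge a$ with high probability. The constant $a>0$ does not depend on $\tau$.

Given $y$, the law of $(A,X)$ is invariant under rotations that fix $v$. Hence $e=a_Nv+\sqrt{1-a_N^2}\,e'$, where $e'$ is uniform on the unit sphere of $v^\perp$ and independent of $a_N$ and $T$. It follows that, with high probability,
$$\langle e_T,v_T\rangle\ge\tau a-o(1),\qquad\frac{\#\{i\notin T:\sqrt N\,y_ie_i\ge a/2\}}{N-M}\ge\Phi(a/2)-o(1).\tag{11}$$

### C.2 Recovering $Y$ from the labeled rows

Let $L=\lfloor\delta/\tau\rfloor$ and $\tau<\delta-\delta_1$, so that $L\tau>\delta_1$. Cover $[z_{\delta_1},3]$ by open intervals $I_1,\dots,I_L$, each of $\rho$-mass less than some $\tau'<\tau$. A partition of unity gives $f=\sum_\ell f_\ell$ on $[-3,3]$, with $f_\ell$ continuous and zero outside $I_\ell$.

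Let $E_\ell$ be the span of the eigenvectors of $A$ with eigenvalues in $I_\ell$. We claim that for some $\sigma>0$, with high probability,
$$|\varphi_T|\ge\sigma|\varphi|\qquad\text{for all }\ell\text{ and all }\varphi\in E_\ell .\tag{12}$$
The projection $E'_\ell$ of $E_\ell$ onto $v^\perp$ has dimension at most $\tau'N$ with high probability. Given its dimension, it is a uniform subspace of $v^\perp$, so it is distributed as the range of a Gaussian matrix. The subspace $\mathbb R^T\cap v^\perp$ has dimension $M-1$.

The singular values of a tall $m_1\times m_2$ standard Gaussian matrix lie within $\sqrt{m_2}+o(\sqrt N)$ of $\sqrt{m_1}$ with high probability. Projection onto $\mathbb R^T\cap v^\perp$ therefore preserves at least a fraction $\sigma_1=(\sqrt\tau-\sqrt{\tau'})/3$ of the norm of each vector in $E'_\ell$. Write $\varphi=\alpha v+\varphi'$ with $\varphi'\in E'_\ell$. Then
$$|\varphi_T|\ge\sigma_1|\varphi'|\qquad\text{and}\qquad|\varphi_T|\ge|\alpha||v_T|-|\varphi'| .$$
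Together these imply (12).

By (12) there are linear maps $R_\ell:\mathbb R^T\to\mathbb R^N$, computed from $(A,T)$, with $\|R_\ell\|\le1/\sigma$ and $R_\ell\varphi_T=\varphi$ on $E_\ell$. The columns of $f_\ell(A)X$ lie in $E_\ell$, so
$$Y=\sum_\ell R_\ell\,(f_\ell(A)X)_T .$$

### C.3 The network

Choose polynomials $P_\ell$ within $\epsilon$ of $f_\ell$ on $[-3,3]$, and let $P=\sum_\ell P_\ell$. Training has three steps.

1. Form $\hat Y=\sum_\ell R_\ell\,(P_\ell(A)X)_T$.
2. Let $w$ be a unit top right singular vector of $\hat Y$.
3. Choose the sign of $w$ so that $h=P(A)Xw$ satisfies $\langle h_T,y_T\rangle\ge0$.

The prediction at node $i$ is $\operatorname{sign}(h_i)$. Training uses only $A$, $T$, $y_T$ and the embeddings of the labeled nodes. Prediction uses only $w$ and $\tilde x_i$. This is therefore a spectral $L$-filter network.

With high probability $\|X\|=O(1)$. Both $\hat Y$ and $P(A)X$ are then within $C_\tau\epsilon$ of $Y$ in operator norm. By the spectral gap in C.1 and the Davis–Kahan theorem, $h/\sqrt{\psi(1)}$ is within any prescribed distance $\epsilon'$ of $\pm e$, provided $\epsilon$ is small enough.

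If $\epsilon'<\tau a/2$, the first part of (11) shows that step 3 selects $+e$. The vectors $h/\sqrt{\psi(1)}$ and $e$ then differ by $a/(2\sqrt N)$ or more in at most $4\epsilon'^2N/a^2$ coordinates. By the second part of (11),
$$\liminf_{N\to\infty}\mathrm{ACC}_N\ge\Phi(a/2)-\frac{4\epsilon'^2}{a^2(1-\tau)} .$$
Taking $\epsilon'$ small proves Theorem 2(b) with $c=(\Phi(a/2)-\frac12)/2$. ∎

### C.4 Strong graphs

We finally verify the statement about $|\lambda|>1$ in Section 3. In this case $A$ has one outlier near $\lambda+1/\lambda$. Its unit eigenvector $e$, suitably signed, satisfies $\langle e,v\rangle\to\sqrt{1-\lambda^{-2}}$. The other eigenvalues lie in $[-2-o(1),2+o(1)]$ [17]. The filter of Section 3 thus approaches $ee^\top$ in operator norm as $N$, and then the depth, tend to infinity.

With a fixed positive ridge penalty, the normalized output $h/\sqrt N$ is Lipschitz in the filter on bounded sets. For the filter $ee^\top$ it is a positive multiple of $e$, bounded away from zero. By the rotation argument of C.1, the numbers $\sqrt N\,y_ie_i$ have limiting empirical law $\mathcal N(\sqrt{1-\lambda^{-2}},\lambda^{-2})$ on the test nodes. The accuracy therefore tends to $\Phi(\sqrt{\lambda^2-1})$.
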